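\documentclass{elsart}
\usepackage{amsmath,amssymb}
\usepackage{theorem}

\def\K{\ensuremath{\mathbb{K}}}
\def\M{\ensuremath{\mathsf{M}}}
\def\E{\textsf{Expand}}
\def\D{\textsf{Decomp}}
\def\Desc{\textsf{Descend}}
\def\quo{\mathbin{\mathrm{div}}}

\newtheorem{Theorem}{Theorem}

\def\proof{\textsc{Proof.} }
\def\foorp{\hfill$\square$}

\begin{document}

\begin{frontmatter}
\title{Fast Conversion for Orthogonal Polynomials \\ by Back Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bostan, Salvy and Schost proved that a polynomial of degree less than
$n$ over a field can be converted between the monomial basis and an
orthogonal basis, given by its three-term recurrence, in
$O(\M(n)\log(n))$ operations, where $\M$ is the cost of polynomial
multiplication. We give a short proof, which runs the recurrence
backwards on leading coefficients in the manner of the half-gcd
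algorithm. Polynomial multiplication is its only subroutine.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Fix a field $\K$ and, for $i\ge 1$, elements $a_i,b_i,c_i$ of $\K$ with
$a_ic_i\neq 0$. The associated orthogonal polynomials are given by
$F_{-1}=0$, $F_0=1$ and
\begin{equation}\label{eq:rec}
F_i=(a_ix+b_i)F_{i-1}+c_iF_{i-2}\qquad(i\ge 1).
\end{equation}
The leading term of $F_i$ is $a_1\cdots a_i\,x^i$. Hence, for $n\ge1$,
every $A\in\K[x]$ of degree less than $n$ has a unique expression
\begin{equation}\label{eq:A}
A=\alpha_0F_0+\cdots+\alpha_{n-1}F_{n-1},\qquad \alpha_i\in\K.
\end{equation}
This gives two conversion problems. In both, the coefficients of the
recurrence are part of the input.

\medskip
\begin{description}
\item[Expansion Problem ($\E_n$).] From $\alpha_0,\dots,\alpha_{n-1}$,
find the coefficients of $1,x,\dots,x^{n-1}$ in $A$.
\item[Decomposition Problem ($\D_n$).] From the coefficients of
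$1,x,\dots,x^{n-1}$ in $A$, find $\alpha_0,\dots,\alpha_{n-1}$.
\end{description}

\medskip
We count arithmetic operations in $\K$, and $\M(k)$ is a bound on the
cost of multiplying two polynomials of degree less than $k$. Of the
customary properties of $\M$~\cite[Chap.~8]{GaGe99}, we assume only
that $\M(k)\ge k$ and $\M(k)+\M(\ell)\le\M(k+\ell)$. Our purpose is a
simpler proof of the main theorem of Bostan, Salvy and
Schost~\cite[Th.~1]{BoSaSc10}.

\begin{Theorem}\label{th:main}
For any field $\K$ and any recurrence~\eqref{eq:rec} with all
$a_ic_i\ne0$, $O(\M(n)\log(n))$ operations in $\K$ suffice to solve
each of \emph{$\E_n$} and \emph{$\D_n$}.
\end{Theorem}

\paragraph*{Previous work.}
The bound for $\E_n$ goes back in substance to Potts, Steidl and
Tasche~\cite{PoStTa98} and, in transposed form, to Driscoll, Healy and
Rockmore~\cite{DrHeRo97}. The harder problem is $\D_n$. The cost
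$O(\M(n)\log^2(n))$ follows from work of Heinig~\cite{Heinig01}, and
De~Sa, Gu, Puttagunta, R\'e and Rudra~\cite[Th.~1.5]{DeSa18} reach that
cost for more general recurrences of bounded order. For several
classical families in characteristic zero, $O(\M(n))$ operations are
enough~\cite{BoSaSc08}.

The only earlier proof of Theorem~\ref{th:main} that we know is the
one in~\cite{BoSaSc10}. It first establishes a constructive form of the
Favard--Shohat theorem, which yields a linear form making the $F_i$
orthogonal. The moments of this form are computed by two expansions
and a power series division. A factorization of their Hankel matrix
then reduces $\D_n$ to the transpose of $\E_n$, and an algorithm for
that third problem is derived from the transposition principle. The
proof below uses no orthogonality relation, no power series and no
transposed algorithm.

Its ingredients are classical. Finding the $\alpha_i$ one at a time
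from the top is back substitution, or the greedy algorithm for
Ostrowski expansions of polynomials; see~\cite[Alg.~1]{Hofer26}.
Adding a partial sum to the state of a recurrence is a standard device
in binary splitting, and $3\times3$ matrices similar to ours occur for
real Ostrowski expansions, for instance in~\cite[\S8.1]{FaOs26}. The
recursion on leading coefficients is that of the half-gcd algorithm,
which is due to Knuth~\cite{Knuth70} and
Sch\"onhage~\cite{Schoenhage71}, after Lehmer~\cite{Lehmer38}, and was
adapted to polynomials in~\cite{Moenck73,BrGuYu80}. The versions closest
to ours are the one for quotients of degree one, as presented by van
der Hoeven~\cite[\S4.1]{Hoeven22}, and that of Bernstein and
Yang~\cite{BeYa19}. Our contribution is the observation that this
recursion, with one more coordinate, solves $\D_n$. We use no result
from these works: the truncation argument is proved in full.

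\paragraph*{Main ideas.}
We follow the vector made of $F_{i-1}$, $F_i$ and the sum of the first
$i$ terms of~\eqref{eq:A}. The step from $i-1$ to $i$ is multiplication
by a matrix of degree one, so $\E_n$ is a product of $n$ such matrices
(Section~\ref{sec:expand}).

For $\D_n$, we start at $i=n$ and undo the steps
(Section~\ref{sec:decomp}). The only unknown in a step is a ratio of
two top coefficients of the current vector. Since the inverse matrices
also have degree one, the top $2k$ coefficients are enough to undo $k$
steps. We undo half of them recursively, update the top coefficients by
one matrix-vector product, and undo the other half.

\section{Expansion Problem}\label{sec:expand}

The degree of a polynomial vector or matrix is the largest degree of
its entries. For $0\le i\le n$, put
$$A_i=\sum_{0\le j<i}\alpha_jF_j
\qquad\text{and}\qquad
{\bf z}_i=[F_{i-1},\,F_i,\,A_i]^t .$$
Thus ${\bf z}_i$ has degree $i$, ${\bf z}_0=[0,1,0]^t$ and $A_n=A$.
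Equation~\eqref{eq:rec} and the relation
$A_i=A_{i-1}+\alpha_{i-1}F_{i-1}$ say that, for $1\le i\le n$,
\begin{equation}\label{eq:forward}
{\bf z}_i={\bf T}_i\,{\bf z}_{i-1},\qquad
{\bf T}_i=\begin{bmatrix}
0&1&0\\ c_i&a_ix+b_i&0\\ 0&\alpha_{i-1}&1
\end{bmatrix}.
\end{equation}
So ${\bf z}_n=[F_{n-1},F_n,A]^t$ is the middle column of
${\bf T}_n\cdots{\bf T}_1$.

To multiply $k\ge2$ consecutive matrices ${\bf T}_i$, we recursively
multiply the first $\lfloor k/2\rfloor$ and the last
$\lceil k/2\rceil$ of them. Both results have degree less than $k$, so
their product costs $O(\M(k))$. The total cost $C(k)$ satisfies
\begin{equation}\label{eq:cost}
C(1)=O(1),\qquad
C(k)\le C(\lfloor k/2\rfloor)+C(\lceil k/2\rceil)+O(\M(k)).
\end{equation}
This recursion has $\lceil\log_2(k)\rceil+1$ levels. The sizes on one
level add up to at most $k$, so each level costs $O(\M(k))$, and
$C(k)=O(\M(k)\log(2k))$. Taking $k=n$ proves Theorem~\ref{th:main} for
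$\E_n$.

\section{Decomposition Problem}\label{sec:decomp}

Now $A$ is given, and the $\alpha_i$ defined by~\eqref{eq:A} are
unknown. Since $c_i\neq0$, each step~\eqref{eq:forward} is undone by
another matrix of degree one:
\begin{equation}\label{eq:backward}
{\bf z}_{i-1}={\bf U}_i\,{\bf z}_i,\qquad
{\bf U}_i={\bf T}_i^{-1}=\begin{bmatrix}
-(a_ix+b_i)/c_i&1/c_i&0\\ 1&0&0\\ -\alpha_{i-1}&0&1
\end{bmatrix}.
\end{equation}
Write ${\bf v}\quo x^m$ for the entrywise quotient of a polynomial
vector ${\bf v}$ by $x^m$. This only discards and shifts coefficients,
so it costs no arithmetic operation. For $1\le k\le r\le n$, let
$${\bf y}_{r,k}=(x^{2k-1}{\bf z}_r)\quo x^r .$$
This vector has degree less than $2k$. It holds the top $2k$
coefficients of ${\bf z}_r$, those of $x^{r-2k+1},\dots,x^r$, with
zeros for negative exponents.

\begin{figure}[t]
\begin{center}\fbox{
\begin{minipage}{11cm}
\begin{center}$\underline{\Desc({\bf y},r,k)}$\end{center}
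\medskip
\textbf{Input:} $1\le k\le r\le n$ and
${\bf y}=[y_1,y_2,y_3]^t={\bf y}_{r,k}$\\
\textbf{Output:} ${\bf U}_{r-k+1}\cdots{\bf U}_r$; the values
$\alpha_{r-k},\dots,\alpha_{r-1}$ are recorded
\medskip
\begin{tabbing}
\qquad\=\kill
{\bf if} $k=1$ {\bf then}\\
\>record $\alpha_{r-1}\leftarrow y_3(0)/y_1(0)$\\
\>{\bf return} the matrix ${\bf U}_r$ of~\eqref{eq:backward}\\[1mm]
$h\leftarrow\lfloor k/2\rfloor$\\[1mm]
${\bf P}\leftarrow\Desc({\bf y}\quo x^{2(k-h)},\ r,\ h)$\\[1mm]
${\bf Q}\leftarrow\Desc(({\bf P}{\bf y})\quo x^{h},\ r-h,\ k-h)$\\[1mm]
{\bf return} ${\bf Q}{\bf P}$
\end{tabbing}
\end{minipage}}
\end{center}
\caption{Undoing $k$ steps from the top $2k$ coefficients}
\label{algo:descend}
\end{figure}

\begin{Theorem}\label{th:descend}
Let $1\le k\le r\le n$. Given ${\bf y}_{r,k}$ and the coefficients
of~\eqref{eq:rec}, the algorithm of Figure~\ref{algo:descend} computes
$\alpha_{r-k},\dots,\alpha_{r-1}$ and
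${\bf U}_{r-k+1}\cdots{\bf U}_r$ in $O(\M(k)\log(2k))$ operations.
\end{Theorem}

\proof We use induction on $k$, and write ${\bf y}={\bf y}_{r,k}$. If
$k=1$, then $y_1(0)$ and $y_3(0)$ are the coefficients of $x^{r-1}$ in
$F_{r-1}$ and $A_r$. The first is non-zero. The second is
$\alpha_{r-1}$ times the first, because $A_r-\alpha_{r-1}F_{r-1}$ has
degree less than $r-1$. So $\alpha_{r-1}$ and ${\bf U}_r$ are correct.

Let $k\ge2$, so that $1\le h<k$. The first recursive call receives
$${\bf y}\quo x^{2(k-h)}=(x^{2k-1}{\bf z}_r)\quo x^{r+2(k-h)}
={\bf y}_{r,h}.$$
By induction, it finds $\alpha_{r-h},\dots,\alpha_{r-1}$ and
${\bf P}={\bf U}_{r-h+1}\cdots{\bf U}_r$. By~\eqref{eq:backward}, we
have $\deg({\bf P})\le h$ and ${\bf P}{\bf z}_r={\bf z}_{r-h}$.

By definition, $x^{2k-1}{\bf z}_r=x^r{\bf y}+{\bf e}$ with
$\deg({\bf e})<r$. Multiplying by ${\bf P}$ gives
$$x^{2k-1}{\bf z}_{r-h}=x^r\,{\bf P}{\bf y}+{\bf P}{\bf e},
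\qquad \deg({\bf P}{\bf e})<r+h.$$
The term ${\bf P}{\bf e}$ therefore disappears when we take quotients
by $x^{r+h}$:
\begin{align*}
({\bf P}{\bf y})\quo x^h
&=(x^{2k-1}{\bf z}_{r-h})\quo x^{r+h}\\
&=(x^{2(k-h)-1}{\bf z}_{r-h})\quo x^{r-h}
\;=\;{\bf y}_{r-h,\,k-h}.
\end{align*}
As $1\le k-h\le r-h$, the second call also receives a valid input. By
induction, it finds $\alpha_{r-k},\dots,\alpha_{r-h-1}$ and
${\bf Q}={\bf U}_{r-k+1}\cdots{\bf U}_{r-h}$. Hence ${\bf Q}{\bf P}$ is
the required product.

The case $k=1$ costs $O(1)$. For $k\ge2$, the only arithmetic outside
the recursive calls is in the products ${\bf P}{\bf y}$ and
${\bf Q}{\bf P}$. The matrices have degree less than $k$, and ${\bf y}$
splits into two blocks of $k$ coefficients, so these products cost
$O(\M(k))$. The total cost thus satisfies~\eqref{eq:cost}. \foorp

\paragraph*{Proof of Theorem~\ref{th:main}.}
Only $\D_n$ remains. Compute $F_{n-1}$ and $F_n$ by the matrix product
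of Section~\ref{sec:expand}, with zeros in place of the $\alpha_i$.
Together with the input $A$, this gives
${\bf y}_{n,n}=x^{n-1}[F_{n-1},F_n,A]^t$. By Theorem~\ref{th:descend},
the call $\Desc({\bf y}_{n,n},n,n)$ finds
$\alpha_0,\dots,\alpha_{n-1}$. Both stages take $O(\M(n)\log(n))$
operations. \foorp

\medskip
The values $a_n,b_n,c_n$ do not affect the answer to either problem. If
the recurrence is supplied only up to index $n-1$, they may all be set
to $1$.

\begin{thebibliography}{99}

\bibitem{BeYa19}
D.~J. Bernstein and B.-Y. Yang.
Fast constant-time gcd computation and modular inversion.
{\em IACR Trans. Cryptogr. Hardw. Embed. Syst.}, 2019(3):340--398, 2019.

\bibitem{BoSaSc08}
A.~Bostan, B.~Salvy, and \'E.~Schost.
Power series composition and change of basis.
In {\em ISSAC'08}. ACM, 2008. arXiv:0804.2337.

\bibitem{BoSaSc10}
A.~Bostan, B.~Salvy, and \'E.~Schost.
Fast conversion algorithms for orthogonal polynomials.
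{\em Linear Algebra Appl.}, 432(1):249--258, 2010. arXiv:0804.2373.

\bibitem{BrGuYu80}
R.~P. Brent, F.~G. Gustavson, and D.~Y.~Y. Yun.
Fast solution of Toeplitz systems of equations and computation of
Pad\'e approximants.
{\em J. Algorithms}, 1(3):259--295, 1980.

\bibitem{DeSa18}
C.~De~Sa, A.~Gu, R.~Puttagunta, C.~R\'e, and A.~Rudra.
A two-pronged progress in structured dense matrix vector multiplication.
In {\em SODA'18}. SIAM, 2018. Numbering as in arXiv:1611.01569.

\bibitem{DrHeRo97}
J.~R. Driscoll, D.~M. Healy, Jr., and D.~N. Rockmore.
Fast discrete polynomial transforms with applications to data analysis
for distance transitive graphs.
{\em SIAM J. Comput.}, 26(4):1066--1099, 1997.

\bibitem{GaGe99}
J.~von~zur Gathen and J.~Gerhard.
{\em Modern Computer Algebra}.
Cambridge University Press, 1999.

\bibitem{Heinig01}
G.~Heinig.
Fast and superfast algorithms for Hankel-like matrices related to
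orthogonal polynomials.
In {\em Numerical Analysis and Its Applications}, volume 1988 of
{\em Lecture Notes in Comput. Sci.} Springer, 2001.

\bibitem{Hoeven22}
J.~van~der Hoeven.
Optimizing the half-gcd algorithm.
arXiv:2212.12389, 2022.

\bibitem{Hofer26}
R.~Hofer.
Hankel matrix decompositions and digital sequences over function fields.
arXiv:2610.12691, 2026.

\bibitem{Knuth70}
D.~E. Knuth.
The analysis of algorithms.
In {\em Actes du Congr\`es International des Math\'ematiciens (Nice,
1970)}, volume~3, pages 269--274. Gauthier-Villars, 1971.

\bibitem{Lehmer38}
D.~H. Lehmer.
Euclid's algorithm for large numbers.
{\em Amer. Math. Monthly}, 45(4):227--233, 1938.

\bibitem{Moenck73}
R.~T. Moenck.
Fast computation of GCDs.
In {\em STOC'73}, pages 142--151. ACM, 1973.

\bibitem{PoStTa98}
D.~Potts, G.~Steidl, and M.~Tasche.
Fast algorithms for discrete polynomial transforms.
{\em Math. Comp.}, 67(224):1577--1590, 1998.

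\bibitem{Schoenhage71}
A.~Sch\"onhage.
Schnelle Berechnung von Kettenbruchentwicklungen.
{\em Acta Informatica}, 1:139--144, 1971.

\bibitem{FaOs26}
{\em Some metric theory of contracted Farey--Ostrowski expansions}.
Preprint, arXiv:2612.29208, 2026.

\end{thebibliography}

\end{document}
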